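# Smoothed Sample Complexity of Reinforcement Learning: Fast Rates without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, learning an $\epsilon$-optimal policy in a discounted MDP with $K$ state-action pairs and effective horizon $H$ takes $\widetilde\Theta(KH^3/\epsilon^2)$ samples from a generative model. Rates of order $1/\epsilon$ are known under KL regularization, which changes the objective, and under margin conditions, which are assumptions on the unknown solution. We show that a small amount of noise in the instance can replace both. Let an adversary choose the MDP, and add independent noise of scale $\sigma$ to each reward. The ordinary plug-in estimator then has expected suboptimality $\epsilon$ after $\widetilde O(KH^3/(\epsilon\max\{\epsilon,\sigma H\}))$ samples. For $\epsilon<\sigma H$ this is $KH^2/(\sigma\epsilon)$, a fast rate with one factor of $H$ fewer than the regularized problem allows. The bound is optimal among non-adaptive designs, and among all designs when $\epsilon\ge\sigma$. The same rate holds when the transitions are perturbed instead of the rewards. For smaller $\epsilon$, adaptive sampling improves the dependence on the accuracy to $\epsilon^{-1/2}$, and this exponent is optimal.

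## 1 Introduction

The minimax sample complexity of reinforcement learning (RL) with a generative model is $\widetilde\Theta(KH^3/\epsilon^2)$, and planning in the empirical MDP attains it (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2024). The hard instances are tuned to the target accuracy: their actions differ in value by about $\epsilon$. One would like to know how much of the difficulty remains when nobody has done this tuning.

Two lines of work give faster rates. The first assumes that near-ties between actions are rare (Farahmand, 2011; Hu et al., 2021; Wang et al., 2026). The second regularizes the objective. For KL regularization at temperature $\beta$, Liu (2026) proved the sharp rate $KH^3/(\epsilon\max\{\epsilon,\beta\})$. That paper traces the $H^3$ to pairs that a trajectory visits many times, and observes that random instances are far easier than its bound.

The regularized result suggests a question about unregularized RL. Entropy regularization is equivalent to adding a fresh Gumbel shock to the rewards at every step (Rust, 1987). Suppose instead that each shock is drawn once and then frozen. The result is an ordinary MDP, and its difficulty is a question of smoothed analysis (Spielman and Teng, 2004). The objective now has no curvature, and the optimal policy is a discontinuous function of the model. On the other hand, repeated visits amplify a frozen shock exactly as they amplify an estimation error.

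We determine the resulting sample complexity (Table 1). With $N$ samples per pair, the plug-in estimator has expected suboptimality $\widetilde O(H^2/(\sigma N))$ for every transition kernel (Theorem 1). It does not need to know $\sigma$, and there is no burn-in. No non-adaptive design does better (Theorem 2). A perturbation of the transitions that preserves their support gives the same rate (Theorem 3). The main tool is an exact formula for how the expected optimal value depends on one row of the kernel (Section 4).

Smoothing also separates adaptive from non-adaptive sampling, which have the same worst-case rate. One adaptive algorithm is correct on every MDP, and its smoothed cost has leading term $\widetilde O(SH^3/(\sigma\epsilon))$ for accuracy $\epsilon$ at all $S$ states at once. For a fixed initial distribution, its cost grows only like $\epsilon^{-1/2}$ (Theorem 4). Both exponents of $\epsilon$ are optimal.

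**Table 1.** Sample complexity up to logarithmic factors. Our rows are for $\epsilon\lesssim\sigma H$ and, unless marked "all states", for expected suboptimality from an initial distribution. †Leading terms; the lower bounds shown are for $\epsilon\lesssim\sigma/H^4$ and $S\gtrsim H^2$.

| Reference | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Azar et al. (2013); Li et al. (2024) | worst case | $KH^3/\epsilon^2$ | same |
| Hu et al. (2021), with the optimal $Q$-error | margin of scale $\sigma$ assumed | $KH^4/(\sigma\epsilon)$ | – |
| Liu (2026) | KL-regularized, small $\epsilon$ | $KH^3/(\beta\epsilon)$ | same |
| **This paper** | perturbed rewards, non-adaptive | $KH^2/(\sigma\epsilon)$ | same |
| | perturbed transitions, uniform sampling | $KH^2/(\sigma\epsilon)$ | same |
| | perturbed rewards, adaptive, all states† | $SH^3/(\sigma\epsilon)$ | same |
| | perturbed rewards, adaptive† | $SH^{7/2}/\sqrt{\sigma^3\epsilon}$ | $SH^3/\sqrt{\sigma^3\epsilon}$ |

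## 2 Preliminaries

An MDP has $S$ states, $K$ pairs $z=(s,a)$, a kernel $P$ with rows $P_z$, known rewards $r\ge0$ and discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Policies are stationary. The occupancy $d^\pi_s(z)=\sum_t\gamma^t\Pr^\pi_s(z_t=z)$ has total mass $H$, and $V^\pi(s)=\langle d^\pi_s,r\rangle$. The optimal values are $V^*$ and $Q^*$, and $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. For an initial distribution $\rho$,
$$\mathrm{SubOpt}_\rho(\pi)=V^*(\rho)-V^\pi(\rho),\qquad \mathrm{SubOpt}(\pi)=\max_s\,\big(V^*(s)-V^\pi(s)\big).$$
We write $\Phi(P,r)=V^*(\rho)=\max_\pi\langle d^\pi_\rho,r\rangle$. This function of $r$ is convex and $H$-Lipschitz in the sup norm $\|\cdot\|$.

A query at $z$ returns an independent draw from $P_z$. A design is *non-adaptive* if it fixes its queries before seeing any draw; it may depend on $r$. The *plug-in estimator* queries each pair $N$ times and returns a deterministic optimal policy $\widehat\pi$ of the empirical MDP $(\widehat P,r)$. We put $\iota=\log(6KN^3)$. The letters $c,C$ denote positive absolute constants.

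**Perturbed rewards.** An adversary chooses $P$, $\rho$ and $\bar r\in[0,1]^K$. For $\sigma\in(0,1]$, the true rewards are
$$r(z)=\bar r(z)+\sigma\eta_z,\qquad \eta_z\ \text{independent standard exponentials}.$$
The learner sees $r$ and is evaluated in $(P,r)$. Its *risk* is $\mathbb E\,\mathrm{SubOpt}_\rho$, averaged over $\eta$ and the samples.

**Lemma 1 (a model error is a reward error).** *Let $V',Q'$ be the optimal values of $(P',r)$, and let $\xi'=\gamma(P'-P)V'$. Then $V',Q'$ are also the optimal values of $(P,r+\xi')$.*

Indeed, $Q'=r+\xi'+\gamma PV'$ and $V'(s)=\max_aQ'(s,a)$.

**Remark 1 (other noise laws).** Theorem 1 also holds for Gaussian, Laplace and Gumbel noise, with additional logarithmic factors (Appendix B.4).

## 3 Main results

### 3.1 Minimax rates

**Theorem 1 (upper bound).** *Under perturbed rewards, for every $P,\bar r,\rho,\sigma$ and $N\ge1$,*
$$\mathbb E\,\mathrm{SubOpt}_\rho(\widehat\pi)\le C\iota^3\min\Big\{\sqrt{\frac{H^3}{N}},\ \frac{H^2}{\sigma N}\Big\}.$$

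**Corollary 1 (sample complexity).** *For $\epsilon\in(0,H]$, the plug-in estimator has risk at most $\epsilon$ with $\widetilde O\big(KH^3/(\epsilon\max\{\epsilon,\sigma H\})\big)$ samples.*

**Theorem 2 (lower bounds).** *Let $K\ge6$ and $0<\epsilon\le cH$. Each statement below holds, under perturbed rewards, for some family of kernels with at most $K$ pairs, at most two actions per state, and common $\bar r$ and $\rho$. Here $T$ is the largest expected number of samples over the family.*

*(a) Suppose an algorithm has risk at most $\epsilon$ on the family. If it is non-adaptive, or if $\epsilon\ge\sigma$, then*
$$T\ge \frac{cKH^3}{\epsilon\max\{\epsilon,\sigma H\}}.$$

*(b) If $\epsilon\le\sigma$, every algorithm with risk at most $\epsilon$ on the family has*
$$T\ge \frac{cKH^2}{\sqrt{\sigma^3\epsilon}}\min\big\{H,\ (\sigma/\epsilon)^{1/4},\ \sqrt K\big\}.$$

*(c) If $\epsilon\le c\sigma$, every algorithm that achieves $\mathrm{SubOpt}\le\epsilon$ with probability $0.95$ on every MDP has*
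$$T\ge \frac{cKH^2}{\sigma\epsilon}\min\big\{H,\ (\sigma/\epsilon)^{1/2},\ \sqrt K\big\}.$$

The perturbation moves values by $\widetilde O(\sigma H)$, and the fast rate begins as soon as $\epsilon$ falls below this scale. Entropy regularization moves values by $\widetilde O(\beta H)$, but its fast rate begins only at $\epsilon\asymp\beta$.

Rewards are often set by a designer, and then it is more natural to perturb the dynamics. Under *perturbed transitions*, the adversary chooses $r\in[0,1]^K$, $\rho$ and a kernel $\bar P$. The rows $P_z\sim\mathrm{Dirichlet}(m\bar P_z)$ are drawn independently, for some $m>0$, and the risk averages over $P$ and the samples. Impossible transitions stay impossible, and deterministic ones stay deterministic.

**Theorem 3 (perturbed transitions).** *For every $\bar P,r,\rho,m$ and $N\ge1$,*
$$\mathbb E\,\mathrm{SubOpt}_\rho(\widehat\pi)\le C\iota\,\frac{\sqrt{H^3\max\{m,H\}}}{N}.$$
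*For $N\ge m\ge H$, there are $\bar P,r,\rho$ for which every estimator using $N$ samples per pair has risk at least $c\sqrt{H^3m}/N$.*

With $m=H/\sigma^2$, the rate is again $H^2/(\sigma N)$.

### 3.2 Adaptive designs

**Theorem 4 (adaptive sampling).** *Let $\epsilon\le\sigma$ and $\delta\in(0,1)$.*

*(i) There is an algorithm, not depending on $\sigma$, that on every MDP returns a policy with $\mathrm{SubOpt}\le\epsilon$ with probability at least $1-\delta$. Under perturbed rewards, its expected number of samples is*
$$\widetilde O\Big(\frac{KH^3}{\sigma^2}+\frac{SH^3}{\sigma\epsilon}\Big).$$

*(ii) Run with a suitable accuracy and confidence, the same algorithm has risk at most $\epsilon$ for every $\rho$, and its expected number of samples is*
$$\widetilde O\Big(\frac{KH^3}{\sigma^2}+\frac{SH^{7/2}}{\sqrt{\sigma^3\epsilon}}\Big).$$

The number of actions enters the leading terms only through logarithms. For $S\gtrsim H^2$ and small $\epsilon$, Theorem 2 shows that (i) is sharp and that (ii) is sharp up to a factor $\sqrt H$.

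## 4 Proof ideas

This section outlines the arguments. The appendices contain the complete proofs.

**Why a margin argument gives $H^4$.** After the perturbation, a state has a near-tie of size $x\le\sigma$ with probability $O(x/\sigma)$. The $Q$-error is $x\approx\sqrt{H^3/N}$, and charging $x\cdot x/\sigma$ at each of $H$ steps gives $H^4/(\sigma N)$. This count uses only the size of the error. To remove two factors of $H$, we must use that the sampling noise is centered and independent across pairs. The obstacle is that its effect on values depends on the same rewards over which we want to average.

**A one-pair formula.** Let $U_z(q)$ be the optimal value function when playing $z$ ends the process with payoff $q$. It depends on neither $r(z)$ nor $P_z$, and
$$Q^*(z)>q\iff r(z)>q-\gamma P_zU_z(q).$$
So $P_z$ enters the expected optimal value only through the tail function of $r(z)$, evaluated at points that are affine in $P_z$. It follows that a small centered change of $P_z$ raises the expected value by at most about $d(z)/\sigma$ times the variance of the induced change in $P_zV^*$.

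**Revealing samples one at a time.** We interpolate from $P$ to an empirical kernel $\widetilde P$ by revealing samples independently at a common rate. At each time, all the one-pair increments refer to the same MDP. They add up to its total variance, which is $\widetilde O(H^2)$. This bounds the *optimism* $\mathbb E[\Phi(\widetilde P,r)-\Phi(P,r)]$ by $\widetilde O(H^2/(\sigma n))$ at sample size $n$.

**From optimism to risk.** Up to $\widetilde O(H^2/N)$, the plug-in policy is optimal in the true kernel for the reward $r+\xi$, where $\xi=\gamma(\widehat P-P)V^*$. Up to the same error, its risk is then at most $\mathbb E\,\Phi(P,r+2\xi)-\Phi(P,r)$. After truncation, $2\xi$ is dominated in convex order by the noise of $\widetilde P$ with $n\asymp N/\iota$. So the risk is bounded by the optimism of a slightly coarser model.

**Adaptive designs and lower bounds.** The adaptive algorithm eliminates actions and simulates through states whose action is settled. At accuracy $x$, only $O(Sx/\sigma)$ pairs remain in expectation. For the lower bounds, we replace the self-loop of Azar et al. (2013) by a pool of states. A large pool averages out the reward noise while keeping the value hard to estimate.

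## 5 Related work

**Generative-model RL.** We use the total variance argument of Azar et al. (2013). Pinning a pair is a variant of the absorbing MDPs of Agarwal et al. (2020) and Li et al. (2024). The latter also perturb rewards, by a tiny amount inside the algorithm, to prove the worst-case rate. The gap-dependent bounds of Zanette et al. (2019) and Al Marjani and Proutiere (2021) involve the smallest gap in the whole MDP, which can be of order $\sigma/S$ after perturbation. The idea of simulating through settled states is due to Xu et al. (2021), in the online setting.

**Regularization and margins.** The closest work is Liu (2026). Our Lemma A.5 adapts its self-bounding argument for the value error in order to extract a second-order remainder. Hu et al. (2021) assume a margin condition under the occupancy of every candidate policy, and Wang et al. (2026) treat continuous actions under growth and margin conditions. For bandits with smooth priors, Komiyama et al. (2024) obtain Bayesian simple regret of order $1/T$.

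**Smoothed analysis.** Christ and Yannakakis (2023) and Loff and Skomra (2024) study the running time of policy iteration on perturbed MDPs and games. Our Lemma E.1 is related to the winner-gap bounds of Beier and Vöcking (2006). Exponential tails and bounded hazard rates are standard sources of stability in perturbed-leader algorithms (Kalai and Vempala, 2005; Abernethy et al., 2015).

## 6 Discussion

The perturbation belongs to the instance. A learner that adds the noise itself must take $\sigma\lesssim\epsilon/H$ to preserve the original values, and Corollary 1 then returns $KH^3/\epsilon^2$. Theorem 1 is a statement about how rare hard instances are. By Markov's inequality, for every kernel and around every reward vector, most reward vectors are learned at the fast rate.

### 6.1 Limitations

The results concern tabular MDPs with known rewards and a generative model. Theorems 1 and 3 bound the risk for each $\rho$, not the expected maximum over initial states. Our proof does not cover noise with a hard upper cutoff, such as uniform noise. For adaptive designs with $\epsilon<\sigma$, we determine the exponent of $\epsilon$ as $\epsilon\to0$ but not the full rate: a factor $\sqrt H$ remains, and the intermediate range of $\epsilon$ is open.

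### 6.2 Conclusion

Unregularized RL has a $1/\epsilon$ rate once the instance contains a little independent noise, and the usual estimator attains it. The smoothed horizon dependence is $H^2$, against $H^3$ for both the worst-case and the KL-regularized problem. Whether the one-pair formula has an analogue under function approximation is a natural next question.

## A Preliminaries

**Notation.** In this appendix the rewards are fixed and lie in $[0,R]$. A function $v$ on states is viewed as a function on pairs by $v(s,a)=v(s)$. We write $\mathrm{Var}_Pv$ for the function $z\mapsto\mathrm{Var}_{P_z}v$, and $\mathrm{osc}(v)=\max v-\min v$. Telescoping gives
$$\langle d^\pi_s,\ v-\gamma Pv\rangle=v(s).\tag{1}$$
In particular, $V^*(s)-V^\pi(s)=\langle d^\pi_s,\mathrm{gap}\rangle$.

**Lemma A.1 (total variance).** *For every occupancy $d$ of $P$ and every $v$,*
$$\langle d,\mathrm{Var}_Pv\rangle\le4\|v\|\,\langle d,|v-\gamma Pv|\rangle.$$
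*In particular, $\langle d,\mathrm{Var}_PV^*\rangle\le4R^2H^2$.*

*Proof.* By (1) applied to $v^2$, we have $\langle d,\gamma P(v^2)\rangle\le\langle d,v^2\rangle$. Hence
$$\gamma\langle d,\mathrm{Var}_Pv\rangle\le\langle d,v^2-(\gamma Pv)^2\rangle\le2\|v\|\langle d,|v-\gamma Pv|\rangle.$$
For the second claim, use $V^*-\gamma PV^*=r+\mathrm{gap}\ge0$ and (1). ∎

**Lemma A.2 (pinning a pair).** *Let $U_z(q)$ be the optimal value function when playing $z$ ends the process with payoff $q\in\mathbb R$.*

*(i) $U_z$ does not depend on $r(z)$ or $P_z$. Its coordinates are piecewise linear, nondecreasing and 1-Lipschitz, and they lie in $[0,RH]$ when $q$ does.*

*(ii) $V^*=U_z(Q^*(z))$.*

*(iii) The map $q\mapsto q-\gamma P_zU_z(q)$ is an increasing bijection of $\mathbb R$ that sends $Q^*(z)$ to $r(z)$.*

*Proof.* Each coordinate is a maximum, over deterministic policies, of affine functions of $q$ with slopes in $[0,1]$. The modified Bellman operator preserves $[0,RH]^S$ when $q\in[0,RH]$. This gives (i). For $q=Q^*(z)$, the vector $V^*$ is its fixed point, which gives (ii). The map in (iii) has slope at least $1-\gamma$, and $Q^*(z)=r(z)+\gamma P_zV^*$. ∎

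Call a random distribution $\mu'$ *$n$-concentrated around $\mu$* if it has mean $\mu$ and
$$\mathbb E\,e^{\lambda(\mu'-\mu)v}\le e^{\lambda^2\mathrm{Var}_\mu v/n}\qquad\text{whenever }|\lambda|\,\mathrm{osc}(v)\le n/2.$$
The property is preserved when $n$ decreases. By Chernoff's bound, for fixed $v$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|(\mu'-\mu)v|\le2\sqrt{t\,\mathrm{Var}_\mu v/n}+2t\,\mathrm{osc}(v)/n.\tag{2}$$

**Lemma A.3 (examples).** *An average of $n$ i.i.d. random distributions with mean $\mu$ is $n$-concentrated around $\mu$. So is a $\mathrm{Dirichlet}(n\mu)$ vector, for any real $n>0$.*

*Proof.* Take $\mu v=0$. In the first case, each summand $\mu_i$ has $|\mu_iv|\le\mathrm{osc}(v)$ and $\mathbb E(\mu_iv)^2\le\mathrm{Var}_\mu v$. Apply $e^x\le1+x+x^2$ for $|x|\le1$.

In the second case, write $\mu'(s)=G_s/\sum_{s'}G_{s'}$ with independent $G_s\sim\mathrm{Gamma}(n\mu(s))$. The sum is independent of $\mu'$. Computing $\mathbb E\exp(t\sum_sG_sv(s))$ in two ways gives the classical identity
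$$\mathbb E(1-t\mu'v)^{-n}=\prod_s(1-tv(s))^{-n\mu(s)}.$$
Put $t=\lambda/n$ and use $e^x\le(1-x)^{-1}\le e^{x+x^2}$ for $|x|\le1/2$. ∎

For a second kernel $P'$, let $V',Q',\mathrm{gap}'$ refer to $(P',r)$, and put
$$g=V'-V^*,\qquad\xi=\gamma(P'-P)V^*,\qquad\xi'=\gamma(P'-P)V'.$$

**Lemma A.4 (decoupled noise bound).** *Let $P'$ have independent rows, with $P'_z$ being $n_z$-concentrated around $P_z$ and $1\le n_z\le N$. For any $\iota\ge1$, with probability at least $1-6KN^2e^{-\iota}$,*
$$|(P'_z-P_z)v|\le2\sqrt{\iota\,\mathrm{Var}_{P_z}v/n_z}+8RH\iota/n_z\quad\text{for all }z\text{ and }v\in\{V^*,g\}.\tag{3}$$
*The same holds if $P'_z$ is the empirical law of the first $n_z\le N$ draws at $z$, where $n_z$ depends on the draws at $z$.*

*Proof.* Scale to $R=1$. Fix $z$ and condition on the other rows, which determine the function $U'_z$ of $(P',r)$. Apply (2) to $V^*$ and to $U'_z(q)-V^*$ for $q\in\{0,H/N,\dots,H\}$. These functions have oscillation at most $2H$.

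By Lemma A.2, $g$ is within $H/N$ of one of them in sup norm. Passing to $g$ changes the left side of (2) by at most $2H/N$, and the square-root term by at most $2H\iota/n_z$. Take a union bound over $z$, the $N+2$ functions and, in the last case, the $N$ values of $n_z$. ∎

For $\iota=\log(6KN^3)$, the failure probability is at most $1/N$. A row with $P'_z=P_z$ satisfies (3) with $n_z=\infty$.

**Lemma A.5 (linearization).** *Suppose (3) holds. Let $0<\theta\le1/16$ satisfy $\iota\sum_zd^\pi_s(z)/n_z\le\theta^2$ for all $\pi$ and $s$, where occupancies are taken under $P$.*

*(i) $\|Q'-Q^*\|\le30RH\theta$. Every optimal policy of $(P',r)$ or of $(P,r+\xi)$ has $\mathrm{SubOpt}\le30RH\theta$.*

*(ii) If $\mathrm{SubOpt}(\pi)\le30RH\theta$, then $\langle d^\pi_s,|\xi'-\xi|\rangle\le188RH\theta^2$ for all $s$.*

*Proof.* Scale to $R=1$ and write $d=d^\pi_s$. By (3) and Cauchy–Schwarz, for $v\in\{V^*,g\}$,
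$$\langle d,|(P'-P)v|\rangle\le2\theta\langle d,\mathrm{Var}_Pv\rangle^{1/2}+8H\theta^2.\tag{4}$$
Lemma A.1 gives $\langle d,|\xi|\rangle\le5H\theta$. Let
$$B=5H\theta+\max_{\pi,s}\langle d^\pi_s,|\xi'-\xi|\rangle.$$
Then $B$ bounds both $\langle d,|\xi|\rangle$ and $\langle d,|\xi'|\rangle$, and Lemma 1 gives $\|g\|\le B$.

Put $D=\mathrm{SubOpt}(\pi)$. We have $g-\gamma Pg=\xi'+\mathrm{gap}'-\mathrm{gap}$. Also $\langle d,\mathrm{gap}\rangle\le D$, and by Lemma 1 and (1),
$$\langle d,\mathrm{gap}'\rangle=V'(s)-\langle d,r+\xi'\rangle\le D+2B.$$
So Lemma A.1 gives $\langle d,\mathrm{Var}_Pg\rangle\le4B(3B+2D)\le(4B+D)^2$. By (4),
$$\langle d,|\xi'-\xi|\rangle\le\theta(8B+2D)+8H\theta^2.\tag{5}$$
Since $D\le H$ and $\theta\le1/16$, we get $B\le B/2+7.5H\theta$, that is, $B\le15H\theta$.

Now $\|Q'-Q^*\|\le\|\xi'\|+\|g\|\le2B$, and a policy that is optimal for $r+\xi$ or $r+\xi'$ has $D\le2B$. This proves (i). Substituting in (5) proves (ii). ∎

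If $N\ge256H\iota$, part (i) applies to $\widehat P$ with $\theta^2=H\iota/N$. Using the trivial bound $RH$ for smaller $N$, we recover the known worst-case rate
$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\le CR\sqrt{H^3\iota/N}.\tag{6}$$

## B Proof of Theorem 1

### B.1 Changing one row

Let $\Psi(P)=\mathbb E_\eta\Phi(P,r)$.

**Lemma B.1 (one-pair bound).** *Let the fixed kernels $P^0,P^1$ differ only in row $z$. Let $V^0$ and $d^0$ be the optimal value function and an optimal occupancy from $\rho$ in $(P^0,r)$. Put $\zeta=\gamma(P^1_z-P^0_z)V^0$. Then*
$$\Psi(P^1)-\Psi(P^0)\le\sigma\,\mathbb E_\eta\big[d^0(z)\,(e^{\zeta/\sigma}-1)\big].$$

*Proof.* Condition on all rewards except $r(z)$. The two kernels have the same $U_z$. Put
$$F(q)=\sum_s\rho(s)U_z(q)(s),\qquad L_i(q)=q-\gamma P^i_zU_z(q).$$
By Lemma A.2, $\Phi(P^i,r)=F(L_i^{-1}(r(z)))$, and $q<L_i^{-1}(r(z))$ exactly when $L_i(q)<r(z)$. With $G(t)=\Pr(r(z)>t)$, Fubini's theorem gives
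$$\mathbb E\big[\Phi(P^1,r)-\Phi(P^0,r)\big]=\int F'(q)\,\big[G(L_1(q))-G(L_0(q))\big]\,dq.\tag{7}$$

Let $p$ be the density of $r(z)$. For all real $t$ and $x$,
$$G(t-x)-G(t)\le\sigma p(t)\,(e^{x/\sigma}-1).$$
For $t<\bar r(z)$, this holds because $G(t)=1$ and $p(t)=0$. For $t\ge\bar r(z)$, it holds because $G(t)=\sigma p(t)$ and $G(t-x)\le e^{x/\sigma}G(t)$.

Since $F'\ge0$, we may insert this in (7) with $t=L_0(q)$ and $x=L_0(q)-L_1(q)$. This $x$ is the value of $\zeta$ when $r(z)=t$. Now change variables from $q$ to $t$. As a function of $r(z)=t$, the value $\Phi(P^0,r)=F(L_0^{-1}(t))$ is a finite maximum of affine functions with slopes $d^\pi_\rho(z)$. Hence $F'(q)\,dq=d^0(z)\,dt$ almost everywhere, and the claim follows. ∎

### B.2 The optimism of an empirical model

Fix an integer $n\ge1$ and $t\in[0,1/2]$. For each $z$ and $i\le n$, draw $X_{zi}\sim P_z$ and $I_{zi}\sim\mathrm{Bernoulli}(t)$, independently of each other and of $\eta$. Define
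$$P^{(t)}_z=\frac1n\sum_{i=1}^n\big(I_{zi}\,\delta_{X_{zi}}+(1-I_{zi})P_z\big),\qquad\widetilde P=P^{(1/2)}.$$
This kernel is used only in the analysis. Its rows are independent and $n$-concentrated around those of $P$.

Let $R=1+\max_z\eta_z$. Then $r\in[0,R]^K$ and $\Pr(R>\iota+x)\le e^{-x}$.

**Lemma B.2.** *If $n\ge256H\iota/\sigma$, then $\mathbb E\,\Psi(\widetilde P)-\Psi(P)\le CH^2\iota^2/(\sigma n)$.*

*Proof.* The function $\psi(t)=\mathbb E\,\Psi(P^{(t)})$ is a polynomial, with derivative
$$\psi'(t)=\sum_{z,i}\Big(\mathbb E[\Psi(P^{(t)})\mid I_{zi}=1]-\mathbb E[\Psi(P^{(t)})\mid I_{zi}=0]\Big).$$
Apply Lemma B.1 to the change of $I_{zi}$ from $0$ to $1$. Here $\zeta=\frac\gamma n(V^0(X_{zi})-P_zV^0)$, and $X_{zi}$ is independent of $(P^0,r)$. So $\zeta$ is conditionally centered, and $|\zeta|\le RH/n$.

Let $V,d$ be the optimal value function and occupancy of $(P^{(t)},r)$. From $e^x-1-x\le\frac12x^2e^{|x|}$ and $\Pr(I_{zi}=0)\ge1/2$, we obtain
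$$\psi'(t)\le\frac1{\sigma n^2}\,\mathbb E\Big[e^{RH/(\sigma n)}\sum_zd(z)\sum_i(1-I_{zi})\,\mathrm{Var}_{P_z}V\Big].$$
Variance is concave in the distribution, so
$$\frac1n\sum_i(1-I_{zi})\mathrm{Var}_{P_z}V\le\mathrm{Var}_{P^{(t)}_z}V.$$
Lemma A.1, applied in the MDP $(P^{(t)},r)$, now gives
$$\psi'(t)\le\frac{4H^2}{\sigma n}\,\mathbb E\big[R^2e^{R/(256\iota)}\big]\le\frac{CH^2\iota^2}{\sigma n}.$$
Integrate over $t\in[0,1/2]$. ∎

### B.3 From optimism to risk

**Lemma B.3 (convex order).** *If $X,Y$ are centered and $|Y|\le b:=\frac12\mathbb E|X|$, then $\mathbb Ef(Y)\le\mathbb Ef(X)$ for every convex $f$.*

*Proof.* Subtract a tangent at $0$, so that $f\ge f(0)=0$. Then $f(X)=f(X_+)+f(-X_-)$, and $\mathbb EX_\pm=b$. By Jensen's inequality, $\mathbb Ef(X)\ge f(b)+f(-b)\ge\max_{[-b,b]}f$. ∎

**Lemma B.4.** *Fix $r\in[0,R]^K$, and suppose $n=\lfloor N/(10^5\iota)\rfloor\ge256H\iota$. Then*
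$$\mathbb E\,\mathrm{SubOpt}_\rho(\widehat\pi)\le\mathbb E\,\Phi(\widetilde P,r)-\Phi(P,r)+CRH^2\iota/n.$$

*Proof.* Scale to $R=1$ and write $\Phi(\cdot)=\Phi(P,\cdot)$. Let $\xi=\gamma(\widehat P-P)V^*$ and $\widetilde\xi=\gamma(\widetilde P-P)V^*$. Each has independent, centered coordinates bounded by $H$.

*Step 1: doubling the noise.* Let $\widehat d,d^*$ be the occupancies of $\widehat\pi$ and of an optimal policy $\pi^*$, under $P$ and from $\rho$. On the event (3) for $\widehat P$, Lemmas 1 and A.5 give
$$\langle\widehat d,r+\xi\rangle\ge\langle d^*,r+\xi\rangle-CH^2\iota/N.$$
Also $\langle\widehat d,r\rangle=2\langle\widehat d,r+\xi\rangle-\langle\widehat d,r+2\xi\rangle$. Therefore, on this event,
$$\mathrm{SubOpt}_\rho(\widehat\pi)\le\big[\Phi(r+2\xi)-\Phi(r)-2\langle d^*,\xi\rangle\big]+CH^2\iota/N.$$
The bracket is always nonnegative, and the event fails with probability at most $1/N$. Hence
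$$\mathbb E\,\mathrm{SubOpt}_\rho(\widehat\pi)\le\mathbb E\,\Phi(r+2\xi)-\Phi(r)+CH^2\iota/N.\tag{8}$$

*Step 2: truncation.* Let $\varsigma_z^2=\mathrm{Var}_{P_z}V^*$ and $b_z=\frac1{150}\max\{\varsigma_z/\sqrt n,\,H/n\}$. By (2) and the choice of $n$, we have $\Pr(|\xi_z|>b_z)\le2e^{-\iota}$.

Call $z$ *heavy* if $\varsigma_z\ge H/\sqrt n$. For heavy $z$, let $\xi^\flat_z$ be $\xi_z$ clipped to $[-b_z,b_z]$, and put $Y_z=2(\xi^\flat_z-\mathbb E\xi^\flat_z)$. For other $z$, put $Y_z=0$. We have $|\mathbb E\xi^\flat_z|\le2He^{-\iota}\le H/n$. So $\|2\xi-Y\|$ is at most $2H/n$ with probability at least $1-1/N$, and it is always at most $6H$. Thus
$$\mathbb E\,\Phi(r+2\xi)\le\mathbb E\,\Phi(r+Y)+8H^2/n.\tag{9}$$

*Step 3: comparison.* Write $\widetilde\xi_z=\gamma W/n$. Here $W$ is a sum of $n$ i.i.d. centered variables, each bounded by $H$ and of variance $v=\varsigma_z^2/2$. For heavy $z$, we have $H^2\le2nv$, so
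$$\mathbb EW^4\le nvH^2+3n^2v^2\le5n^2v^2.$$
Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt{nv/5}$. Hence
$$\mathbb E|\widetilde\xi_z|\ge\frac{\varsigma_z}{7\sqrt n}\ge8b_z\ge2|Y_z|.$$
So Lemma B.3 applies to every coordinate, trivially when $Y_z=0$. Replacing the coordinates one at a time gives
$$\mathbb E\,\Phi(r+Y)\le\mathbb E\,\Phi(r+\widetilde\xi).\tag{10}$$

*Step 4: returning to a kernel.* On the event (3) for $\widetilde P$, apply Lemma A.5 to an optimal policy of $(P,r+\widetilde\xi)$. With Lemma 1, this gives
$$\Phi(r+\widetilde\xi)\le\Phi(\widetilde P,r)+188H^2\iota/n.$$
Off that event, which has probability at most $1/N$, the left side is at most $2H^2$. Take expectations and combine with (8)–(10). ∎

**Proof of Theorem 1.** The first bound follows from (6) and $\mathbb ER\le2\iota$. For the second, let $n=\lfloor N/(10^5\iota)\rfloor$. If $n\ge256H\iota/\sigma$, average Lemma B.4 over $\eta$ and apply Lemma B.2. The risk is then at most $CH^2\iota^2/(\sigma n)\le CH^2\iota^3/(\sigma N)$. Otherwise $N\le CH\iota^2/\sigma$, and the trivial bound $H\,\mathbb ER\le2H\iota$ suffices. Corollary 1 follows by solving for $N$. ∎

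### B.4 Other noise laws

Suppose $\bar r$ lies in an interval of length $D\ge\sigma$. By shifting and scaling, Theorem 1 bounds the risk by $CD^2H^2\iota^3/(\sigma N)$.

A Laplace variable is an exponential minus an independent exponential. A Gumbel variable is an exponential minus the logarithm of an independent $\mathrm{Gamma}(2)$ variable. In both cases, condition on the second term and absorb it into $\bar r$. This gives $\mathbb ED^2\le C\iota^2$.

For $L\ge1$, the Gaussian density $\varphi$ is the convolution of the exponential density of mean $1/L$ with the signed density $(1-x/L)\varphi(x)$. The negative part of the latter has mass at most $e^{-L^2/2}$. Take $L=\sqrt{2\iota}$, discard the negative part and normalize. The resulting noise has the form just treated, with $\sigma/L$ in place of $\sigma$. Its $K$-fold product is within total variation $N^{-2}$ of Gaussian noise. By Cauchy–Schwarz, the two risks differ by at most $CH\iota/N$.

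## C Proof of Theorem 2

**The gadget.** There are two absorbing states $\top$ and $\bot$. We set $\bar r=1$ at $\top$ and $\bar r=0$ everywhere else. There are $M$ blocks, each with $J$ decision states and two pools of $J$ single-action states. This makes $4MJ+2$ pairs. Given $J\le(K-2)/4$, take $M=\lfloor(K-2)/(4J)\rfloor$, so that $MJ\ge cK$. Let $\rho$ be uniform on the decision states.

Action $i\in\{1,2\}$ at a decision state leads to a uniform state of pool $i$ in its block. Fix $\ell\in[1,H]$. From pool 1, the process moves

- to a uniform state of the same pool with probability $1-1/\ell$,
- to $\top$ with probability $(\frac12+u)/\ell$,
- to $\bot$ with probability $(\frac12-u)/\ell$.

Here $u\in[-\frac14,\frac14]$ is the unknown parameter of the block. Pool 2 is the same with $u=0$.

Let $L=(1-\gamma+\gamma/\ell)^{-1}\in[\ell/2,\ell]$, and let $\bar\eta_i$ be the average of $\eta$ over pool $i$. Averaging the Bellman equation over each pool gives, at decision state $x_j$,
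$$Q^*(x_j,1)-Q^*(x_j,2)=Z_j+\alpha u,$$
where
$$Z_j=\sigma(\eta_{x_j,1}-\eta_{x_j,2})+\gamma L\sigma(\bar\eta_1-\bar\eta_2),\qquad\alpha=\gamma^2\frac L\ell H\big(1+\sigma(\eta_\top-\eta_\bot)\big).$$
The event $\mathcal A=\{0\le\eta_\top-\eta_\bot\le1\}$ is independent of the $Z_j$ and has probability above $0.31$. On it, $H/8\le\alpha\le2H$.

**A testing inequality.** Fix $\Delta\le H/64$, and let $u=\pm16\Delta/H$, with independent uniform signs across blocks. Call a block *tied* if $\mathcal A$ holds and $|Z_j|\le\Delta$ for some $j$. Let $p$ be the probability of this event. At the first such $j$, the sign of $u$ determines the optimal action, and the wrong action loses at least $\Delta$.

Only queries in pool 1 depend on the sign. By the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, each contributes KL divergence at most
$$\kappa=C\Delta^2/(\ell H^2).$$
Condition on $r$ and on the other signs, and let $n_b$ be the expected number of queries in a tied block $b$. By the chain rule for KL divergence and Pinsker's inequality, the transcripts under the two signs are within total variation $\sqrt{\kappa n_b/2}\le\frac12+\frac14\kappa n_b$. So the output policy plays the wrong action with probability at least
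$$\tfrac14-\tfrac18\kappa n_b.\tag{11}$$
Let $\mathcal E$ be the expected sum of these error probabilities over tied blocks. Then $\mathcal E\ge Mp/4-\kappa T/8$, so
$$\mathcal E\le Mp/8\quad\Longrightarrow\quad T\ge Mp/\kappa\ge cMp\,\ell H^2/\Delta^2.\tag{12}$$
The risk, averaged over the signs, is at least $\Delta\mathcal E/(MJ)$. Thus (12) applies whenever the risk is at most $p\Delta/(8J)$.

Let $c_1\le1$ be a sufficiently small absolute constant.

**The case $\epsilon\ge c_1\sigma$.** Take $J=1$, $\ell=\min\{H,\epsilon/(c_1\sigma)\}$ and $\Delta=30\epsilon/c_1$. The assumption $\epsilon\le cH$ ensures $\Delta\le H/64$. Since $\mathbb EZ_1^2\le4\sigma^2\ell^2$ and $\Delta\ge30\sigma\ell$, Chebyshev's inequality gives $p\ge0.3$. Hence $p\Delta/8\ge\epsilon$, and (12) gives
$$T\ge cKH^2\min\{H,\epsilon/\sigma\}/\epsilon^2.$$
This proves (a) and (b) in this range, for all algorithms.

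**Parts (b) and (c) for small $\epsilon$.** For $\Delta\le\sigma/64$, take
$$J=\lfloor\min\{\sigma/\Delta,(K-2)/4\}\rfloor,\qquad\ell=\min\{H,\sqrt J\}.$$
The pool term in $Z_j$ has variance at most $2\sigma^2$, so its absolute value is at most $2\sigma$ with probability at least $1/2$. Given such a value, the $Z_j$ are independent, and each has density at least $e^{-3}/(2\sigma)$ on $[-\sigma,\sigma]$. Hence $p\ge cJ\Delta/\sigma$, and the conclusion of (12) implies
$$T\ge\frac{cKH^2}{\sigma\Delta}\min\big\{H,\sqrt{\sigma/\Delta},\sqrt K\big\}.$$

For (b) with $\epsilon<c_1\sigma$, take $\Delta=\frac1{64}\sqrt{\sigma\epsilon/c_1}$. Then $p\Delta/(8J)\ge\epsilon$ if $c_1$ is small enough.

For (c), take $\Delta=16\epsilon$. In a tied block, the error probability is at most $0.05+1/16<1/8$, so (12) applies.

**Part (a) for non-adaptive designs and $\epsilon<c_1\sigma$.** Take $J=\ell=1$ and $\Delta=\frac1{64}\sqrt{\sigma\epsilon/c_1}$. To hide the ties from a learner that knows $r$, let $u=u_0\pm16\Delta/H$, where $u_0$ is uniform on $[-\sigma/(4H),\sigma/(4H)]$, independently across blocks. A block is now tied if $\mathcal A$ holds and $|Z_1+\alpha u_0|\le\Delta$.

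The event $\mathcal A\cap\{|Z_1|\le\sigma/64\}$ depends only on $r$, and its probability is at least an absolute constant $c_2$. Given any such $r$, the block is tied with probability at least $2\Delta/\sigma$, independently of the allocation. Apply the positive part of (11) conditionally on $r$, the allocation and the offsets $u_0$. The average risk is at least
$$\frac\Delta M\cdot\frac{2\Delta}\sigma\Big(\frac{c_2M}4-\frac{\kappa T}8\Big).$$
If $T\le c_2M/\kappa$, this is at least $c_2\Delta^2/(4\sigma)$, which exceeds $\epsilon$ for small $c_1$. Therefore $T\ge cKH^2/(\sigma\epsilon)$. ∎

## D Proof of Theorem 3

**Upper bound.** If $N<m$, use (6). If $N<256H\iota$, use the trivial bound $H$. So assume $N\ge\max\{m,256H\iota\}$.

*Step 1: evaluating a fixed policy.* Let $P'$ have independent rows, each $N$-concentrated around the corresponding row of a fixed kernel $P''$. For a fixed deterministic $\pi$,
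$$\big|\mathbb EV^\pi_{P'}(\rho)-V^\pi_{P''}(\rho)\big|\le190H^2\iota/N.\tag{13}$$
To see this, delete all actions that $\pi$ does not use. By Lemma 1, the difference of values is $\langle d^\pi_\rho,\xi'\rangle$. We have $\mathbb E\xi=0$. The remainder $\langle d^\pi_\rho,|\xi'-\xi|\rangle$ is at most $188H^2\iota/N$ on the event (3), and at most $2H^2$ always.

*Step 2: the posterior mean.* Let $P^{\mathrm B}=(m\bar P+N\widehat P)/(m+N)$. Given the data, the rows $P_z$ are independent with laws $\mathrm{Dirichlet}((m+N)P^{\mathrm B}_z)$. Apply (13) twice: to $\widehat\pi$ given the data, and to $\pi^*$ given $P$. With $\widehat V$ the optimal value function of $(\widehat P,r)$, we get
$$\mathbb E\,\mathrm{SubOpt}_\rho(\widehat\pi)\le\mathbb E\big[\widehat V(\rho)-V^{\widehat\pi}_{P^{\mathrm B}}(\rho)\big]+380H^2\iota/N.\tag{14}$$
Let $d$ be the occupancy of $\widehat\pi$ under $P^{\mathrm B}$ from $\rho$. By (1), the quantity in brackets is at most
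$$B:=\langle d,|(\widehat P-P^{\mathrm B})\widehat V|\rangle=\frac mN\langle d,|(P^{\mathrm B}-\bar P)\widehat V|\rangle.$$
Lemma A.1, applied under $P^{\mathrm B}$, gives $\langle d,\mathrm{Var}_{P^{\mathrm B}}\widehat V\rangle\le4H(H+B)$.

*Step 3: concentration.* Each $P^{\mathrm B}_z$ is a conditional expectation of $P_z$. By Jensen's inequality, it is $m$-concentrated around $\bar P_z$. We claim that for fixed $v\in[0,H]^S$, with probability at least $1-4e^{-\iota}$,
$$|(P^{\mathrm B}_z-\bar P_z)v|\le2\sqrt{\iota\,\mathrm{Var}_{P^{\mathrm B}_z}v/m}+12H\iota/m.\tag{15}$$
This is trivial if $m\le\iota$. Otherwise, put $a=H\sqrt{\iota/m}$ and $\varsigma^2=\mathrm{Var}_{\bar P_z}v$. Applying (2) to $v$ and to $(v-\bar P_zv)^2$ gives $|(P^{\mathrm B}_z-\bar P_z)v|\le3a$ and
$$\varsigma^2\le\mathrm{Var}_{P^{\mathrm B}_z}v+9a^2+2a\varsigma+2a^2.$$
So $\varsigma\le(\mathrm{Var}_{P^{\mathrm B}_z}v)^{1/2}+5a$, and (2) gives (15).

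Now condition on the data at the other pairs and use the grid from Lemma A.4. With probability at least $1-1/N$, inequality (15) holds for $v=\widehat V$ and all $z$, with $16$ in place of $12$. On this event, Cauchy–Schwarz gives
$$B\le\frac{4H\sqrt{\iota m}}N\sqrt{H+B}+\frac{16H^2\iota}N.$$
Since $m\le N$, this implies $B\le8\sqrt{H^3m\iota}/N+48H^2\iota/N$. Off the event, the quantity in brackets in (14) is at most $H$. This proves the upper bound.

**Lower bound.** Start at a decision state whose two actions have reward $0$. Action 1 leads to a self-loop with reward $1$, which exits with probability $p$ to an absorbing state with reward $0$. Let the nominal exit probability be $p_0=1/H$, so that $p\sim\mathrm{Beta}(m/H,\,m-m/H)$. Action 2 leads to an absorbing state with reward $1/(1+\gamma)$.

The two actions tie at $p=p_0$. At $p=p_0\pm x$ with $0<x\le p_0/2$, the optimal actions are different, and the gaps are at least $cH^2x$.

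By Stirling's formula, the density of $p$ at $p_0$ is at least $c\sqrt{mH}$. Its logarithmic derivative is
$$\frac{m(p_0-p)+2p-1}{p(1-p)},$$
which is $O(\sqrt{mH})$ for $|p-p_0|\le\frac12(mH)^{-1/2}$. So the density is at least $c\sqrt{mH}$ on this whole interval.

Let $\Delta=c'(NH)^{-1/2}$ with $c'$ small. For $x\in[\Delta/2,\Delta]$, the laws of the data under $p_0\pm x$ have KL divergence at most $CNH\Delta^2\le1/2$. The two error probabilities therefore sum to at least $1/2$. Integrating over $x$, the risk is at least $c\sqrt{mH}\,H^2\Delta^2\ge c\sqrt{H^3m}/N$. ∎

## E Proof of Theorem 4

### E.1 Near-ties

Let $t_s$ be the hitting time of $s$, and let $h(s)=\mathbb E^{\pi^*}_\rho\gamma^{t_s}$. Then $\sum_sh(s)\le H$.

**Lemma E.1.** *Under perturbed rewards, optimal actions are almost surely unique. For $x\le\sigma$, the set $\mathcal N_x=\{z:0<\mathrm{gap}(z)\le x\}$ satisfies*
$$\mathbb E|\mathcal N_x|\le\frac{2Sx}\sigma,\qquad\mathbb E\sum_{(s,a)\in\mathcal N_x}h(s)\le\frac{2Hx}\sigma.$$

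*Proof.* Fix $z=(s,a)$ at a state with at least two actions, and condition on the other rewards. Let $V^-$ be the optimal value function with $z$ deleted, and put $\tau=V^-(s)-\gamma P_zV^-$.

If $r(z)\le\tau$, then $V^*=V^-$ and $\mathrm{gap}(z)=\tau-r(z)$. If $r(z)>\tau$, then $V^*(s)>V^-(s)$, so $a$ is the only optimal action at $s$. This proves uniqueness. Moreover,
$$\Pr(z\in\mathcal N_x)\le(e^{x/\sigma}-1)\Pr(r(z)>\tau)\le\frac{2x}\sigma\Pr(z\text{ is optimal}).\tag{16}$$
Summing over $z$ gives the first bound.

For the second, let $w^\pi$ be the expected discounted reward that $\pi$ collects before $t_s$, and let $h^\pi=\mathbb E^\pi_\rho\gamma^{t_s}$. Neither depends on $r(z)$. The optimal policy maximizes $w^\pi+h^\pi V^*(s)$, so its slope $h^\pi$ cannot decrease when $V^*(s)$ strictly increases. Hence $h(s)$ is at least as large for any $r(z)>\tau$ as for any $r(z)<\tau$. With (16),
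$$\mathbb E[h(s);\,z\in\mathcal N_x]\le\frac{2x}\sigma\,\mathbb E[h(s);\,z\text{ is optimal}].$$
Sum over $z$. ∎

### E.2 The algorithm

In this subsection, let $R=\max\{1,\|r\|\}$ and $\iota=C\log(KRH/(\epsilon\delta))$, with $C$ large. Initially all actions are active. A state is *settled* if it has one active action, and *open* otherwise. The algorithm runs phases with accuracies $\Delta=2^j\epsilon$, for $j=\lceil\log_2(1/\epsilon)\rceil,\dots,0$.

**The reduced MDP.** Each phase uses an MDP on the open states, with their active actions, and two new absorbing states $\top,\bot$ with rewards $R,0$. To draw a transition from a pair $z$, first query $s'\sim P_z$. While $s'$ is settled, with active pair $z'$, do the following.

- With probability $1-\gamma$, stop. Return $\top$ with probability $r(z')/R$, and $\bot$ otherwise.
- With probability $\gamma$, replace $s'$ by a draw from $P_{z'}$.

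Return $s'$ as soon as it is open.

For a policy $\pi$ that uses active actions, a settled state satisfies $V^\pi(s')=(1-\gamma)Hr(z')+\gamma P_{z'}V^\pi$. So $\pi$ has the same $Q$-values at open states in both MDPs. If the optimal actions are active, the optimal $Q$-values also agree. The suboptimality of $\pi$ at a settled state is then at most its maximum over open states.

**One phase.** Put $N=\lceil3600R^2H^3\iota/\Delta^2\rceil$ and $k=\lceil N/H\rceil$. At each active pair $z$ of an open state, draw until there are $N$ draws in total or $k$ draws in $\{\top,\bot\}$. Let $n_z$ be the number of draws.

Solve the empirical reduced MDP. Deactivate each action whose empirical $Q$-value is more than $2\Delta$ below the best at its state. The output is the empirical optimal policy of the last phase, extended by the settled actions.

**Cost of a phase.** Let $e_z$ be the probability that a draw from $z$ returns $\top$ or $\bot$. Each pass through the loop does so with probability $1/H$, so a draw costs at most $1+He_z$ queries in expectation. Also $\mathbb En_z\le\min\{N,k/e_z\}$. By Wald's identity, each pair costs at most $N+Hk\le3N$ queries in expectation.

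**Correctness.** Put $n_z^0=N/(2+2He_z)$. Among the first $\lfloor n_z^0\rfloor$ draws, the expected number in $\{\top,\bot\}$ is at most $k/2$. By Chernoff's bound, $n_z\ge n_z^0$ except with probability $e^{-k/6}\le e^{-\iota}$.

A trajectory of the reduced MDP is absorbed at most once, so every occupancy $d$ satisfies $\sum_zd(z)e_z\le1$, the sum running over pairs at open states. Hence $\sum_zd(z)/n_z\le4H/N$, where the known rows at $\top,\bot$ have $n_z=\infty$.

Lemmas A.4 and A.5 now apply with $\theta^2=4H\iota/N$, and $30RH\theta\le\Delta$. So the empirical $Q$-values are $\Delta$-accurate, and the empirical optimal policy is $\Delta$-optimal. By induction, optimal actions stay active, and every action that survives a phase has gap at most $4\Delta$. Each phase fails with probability at most $7KN^2e^{-\iota}$. By the choice of $\iota$, the total failure probability is at most $\delta\epsilon^2$.

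**Proof of (i).** The first phase costs $\widetilde O(KH^3)$ in expectation. If no phase has failed, a later phase with accuracy $\Delta$ samples at most $2|\mathcal N_{8\Delta}|$ pairs, because each open state has an active suboptimal action. By Lemma E.1, the expectation of this count is at most $32S\Delta/\sigma$ when $8\Delta\le\sigma$. It is always at most $2K$.

The failure event and the event $\{R>1+4\log(K/\epsilon)\}$, which has probability at most $\epsilon^4$, together contribute $\widetilde O(KH^3)$ to the expected cost. The remaining cost is
$$\widetilde O\Big(\sum_{\Delta>\sigma/8}\frac{KH^3}{\Delta^2}+\sum_{\epsilon\le\Delta\le\sigma/8}\frac{SH^3}{\sigma\Delta}\Big)=\widetilde O\Big(\frac{KH^3}{\sigma^2}+\frac{SH^3}{\sigma\epsilon}\Big).$$

**Proof of (ii).** Run the algorithm with accuracy $x=\sqrt{\sigma\epsilon/(4H)}$ and $\delta=\epsilon/(2RH)$. Failure contributes at most $\epsilon/2$ to the risk.

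On success, the output is deterministic and $x$-optimal at every state, so it uses only actions with gap at most $x$. It therefore agrees with $\pi^*$ until it reaches a state that has a pair in $\mathcal N_x$, and it loses at most $x$ from there. Hence
$$\mathrm{SubOpt}_\rho\le x\sum_{(s,a)\in\mathcal N_x}h(s).$$
By Lemma E.1, the expectation of the right side is at most $2Hx^2/\sigma=\epsilon/2$. The sample bound is that of (i), with $x$ in place of $\epsilon$. ∎
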